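\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\cost}{\mathrm{cost}}

\title{Min-max Submodular Ranking:\\ A Short Analysis and a Tight Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In min-max submodular ranking, $k$ agents own weighted submodular functions on the same $n$ elements. We seek one ordering that minimizes the largest weighted cover time of an agent. Chen, Im, Moseley, Xu and Zhang proved that their balanced adaptive greedy algorithm has ratio $O(\ln(1/\epsilon)\log(\min\{n,W\})\log k)$, where $\epsilon$ is the smallest non-zero marginal value and $W$ is the largest total weight of an agent.

This note gives a short, self-contained proof of that theorem, for the same algorithm and with explicit constants. The proof views the algorithm as a sequence of restarts of normalized greedy and uses a single lemma. By a separate argument, we show that local search achieves the ratio $O(\ln(1/\epsilon)+\log k)$, which matches the known hardness bound.
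\end{abstract}

\section{Introduction}

Submodular ranking, due to Azar and Gamzu~\cite{AG}, asks for an ordering of a ground set under which given monotone submodular functions reach their thresholds early on average. A good average can hide a group of functions that is served badly. Chen, Im, Moseley, Xu and Zhang~\cite{CIMXZ} therefore divided the functions among agents and judged an ordering by the agent who fares worst. Their problem is called min-max submodular ranking for multiple agents (SRMA).

\subsection{Problem Definition}

There is a ground set $U=[n]$ and there are $k$ agents. Agent $i$ owns a collection $\mathcal F_i$ of $m$ monotone submodular functions $f:2^U\to[0,1]$. Each has a weight $w_f\ge1$ and satisfies $f(\emptyset)<f(U)=1$; constant functions are discarded. Functions of different agents are treated as distinct. All non-zero marginal values are at least $\epsilon$, so $1-f(S)$ is always either $0$ or at least $\epsilon$. A set $S$ \emph{covers} $f$ if $f(S)=1$.

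For a permutation $\pi$ of $U$, let $\pi_t$ be the set of its first $t$ elements, with $\pi_t=U$ for $t\ge n$. Put
\[
\cov(f,\pi)=\min\{t: f(\pi_t)=1\},\qquad
\cost_i(\pi)=\sum_{f\in\mathcal F_i}w_f\,\cov(f,\pi).
\]
The objective is to minimize $\max_i\cost_i(\pi)$.

Let $R_i(S)$ be the total weight of the functions in $\mathcal F_i$ that $S$ does not cover. Then $\cost_i(\pi)=\sum_{t=1}^{n}R_i(\pi_{t-1})$, and we say that agent $i$ \emph{pays} $R_i(\pi_{t-1})$ in step $t$. We write
\[
W=\max_i R_i(\emptyset),\qquad L=1+\ln(1/\epsilon).
\]
Fix an optimal permutation $(o_1,\dots,o_n)$, with value $\opt$ and cover times $c_f^*$. Cover times are at least $1$, so $W\le\opt$. Inside $O(\cdot)$, each logarithm is taken to be at least $1$.

\subsection{Applications}

Two applications are developed in~\cite{CIMXZ}. In the first, the elements are diagnostic tests, and a single test sequence must serve several populations with different disease frequencies. In the second, the elements are search results, and a single list must serve several groups of users. The results below apply to both.

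\subsection{Our Contributions}

Our main purpose is to reprove the main theorem of~\cite{CIMXZ}: balanced adaptive greedy has ratio $O(\ln(1/\epsilon)\log(\min\{n,W\})\log k)$ (Theorem~\ref{thm:main}).

The idea is a cancellation. When normalized greedy runs on the pooled functions of a group $A$ of agents, the group pays at most $4L|A|\cdot\opt$ in total. A bound of this kind appears in the warm-up of~\cite{CIMXZ}, where it yields only the ratio $O(k\ln(1/\epsilon))$. However, balanced adaptive greedy keeps a group only while the group's average payment per step is at least half of every agent's payment. So the factor $|A|$ cancels, and each run costs each agent at most $8L\cdot\opt$. It remains to count the runs.

The original analysis introduces a residual instance for each outer iteration, an optimal solution of that instance, and stopping times in that solution. It bounds the stopping times by an area argument and compares them with the algorithm's iteration lengths through two further lemmas. We need none of these objects. We keep the count of iterations and two elementary facts about normalized gains, \eqref{eq:sub} and \eqref{eq:log}. These facts and the bound for normalized greedy are all proved below.

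We also show that a local search algorithm has ratio $O(\ln(1/\epsilon)+\log k)$ (Theorem~\ref{thm:tight}). This closes the gap left open in~\cite{CIMXZ}, and to our knowledge it is new. The proof of Theorem~\ref{thm:main} does not use it.

\subsection{Related Works}

\paragraph{Submodular Ranking.}
Normalized greedy and the logarithmic estimate behind \eqref{eq:log} are due to Azar and Gamzu~\cite{AG}, who proved the ratio $4\ln(1/\epsilon)+8$ using histograms. Im, Nagarajan and van der Zwaan~\cite{INZ} gave an analysis on doubling time scales. Al-Thani, Cui and Nagarajan~\cite{ACN} obtained the ratio $4L$ in a more general adaptive setting. They compare greedy at every time $t$ with the optimum at a time proportional to $t/L$. Thus Lemma~\ref{lem:ng} is essentially known, and our proof of it is a condensed deterministic form of their argument.

\paragraph{Local Search.}
Munagala et al.~\cite{MBMW} analyzed single-element moves, and their geometric convergence, for pipelined set cover. Hellerstein, Lidbetter and Witter~\cite{HLW} extended this to a class of min-sum submodular cover problems. Section~\ref{sec:tight} uses the same moves but evaluates them by an auxiliary potential, as in the non-oblivious local search of Khanna et al.~\cite{KMSV}. Replacing a maximum by a norm of logarithmic order is standard; see~\cite{GGKT} for such norms in set cover.

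\section{Warm-up: Normalized Greedy for a Group of Agents}

The \emph{normalized gain} of an element $e$ for a function $f$ at a set $S$ is
\[
g_f(e\mid S)=\frac{f(S\cup\{e\})-f(S)}{1-f(S)}\in[0,1],
\]
taken to be $0$ if $S$ covers $f$. The elements $o_1,\dots,o_{c_f^*}$ cover $f$, so by submodularity their marginal values at $S$ sum to at least $1-f(S)$. That is,
\begin{equation}\label{eq:sub}
\sum_{u\le c_f^*}g_f(o_u\mid S)\ge1\qquad\text{whenever } f(S)<1.
\end{equation}
Here and below, $u$ ranges over $[n]$.

Let $A$ be a set of agents and let $S$ be the set of elements chosen so far. A \emph{greedy step for $A$} appends an element $e\notin S$ that maximizes $\sum_{i\in A}\sum_{f\in\mathcal F_i}w_f\,g_f(e\mid S)$. Elements of $S$ have gain $0$, so $e$ is also a maximizer over all of $U$.

\begin{lemma}\label{lem:ng}
During any sequence of consecutive greedy steps for $A$, started from any set, the agents of $A$ together pay at most $4L|A|\cdot\opt$.
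\end{lemma}

\begin{proof}
Let the steps start from $S_0$ and append $e_1,\dots,e_\tau$, and put $S_t=S_0\cup\{e_1,\dots,e_t\}$. Sums over $f$ range over the functions of the agents in $A$. Let $c_f$ be the number of $t\in[\tau]$ with $f(S_{t-1})<1$. The total payment is $\sum_f w_fc_f$.

Fix $f$ and write $\rho_t=1-f(S_t)$. For $t<c_f$ we have $\rho_t\ge\epsilon$ and
$g_f(e_t\mid S_{t-1})=1-\rho_t/\rho_{t-1}\le\ln(\rho_{t-1}/\rho_t)$.
These logarithms telescope to at most $\ln(1/\epsilon)$. The gain is at most $1$ for $t=c_f$ and is $0$ afterwards. Hence
\begin{equation}\label{eq:log}
\sum_{t=1}^{\tau} t\cdot g_f(e_t\mid S_{t-1})\le L\,c_f .
\end{equation}
With $G_t(e)=\sum_f w_f\,g_f(e\mid S_{t-1})$, we now have
\[
\sum_f w_f\,(c_f-2Lc_f^*)
\;\le\;\sum_{t=1}^{\tau}\ \sum_{u\le t/(2L)}G_t(o_u)
\;\le\;\sum_{t=1}^{\tau}\frac{t}{2L}\,G_t(e_t)
\;\le\;\frac12\sum_f w_fc_f .
\]
The first inequality holds because, by \eqref{eq:sub}, $f$ contributes at least $w_f$ at each integer $t\in[2Lc_f^*,c_f]$, and there are at least $c_f-2Lc_f^*$ such integers. The second is the greedy choice, and the third is \eqref{eq:log}. Rearranging gives $\sum_f w_fc_f\le4L\sum_f w_fc_f^*\le4L|A|\cdot\opt$.
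\end{proof}

\section{Balanced Adaptive Greedy for SRMA}

Algorithm~\ref{alg:bag} is the algorithm of~\cite{CIMXZ} in our notation.\footnote{We read two loop tests in the pseudocode of~\cite{CIMXZ} as the accompanying description intends. The middle loop ends when no agent is behind, and the outer loop continues until all functions are covered.} It uses the baselines $B_p=(2/3)^pW$ for $p\ge0$. During outer iteration $p$, agent $i$ is \emph{behind} if $R_i(S)>B_p$, where $S$ is the set of elements chosen so far.

\begin{algorithm}[ht]
\caption{Balanced Adaptive Greedy~\cite{CIMXZ}}\label{alg:bag}
\begin{algorithmic}[1]
\FOR{$p=1,2,\dots$, as long as some function is uncovered}
  \WHILE{some agent is behind}
    \STATE Let $A$ be the set of agents that are behind.\label{line:start}
    \STATE Take greedy steps for $A$ until fewer than $\frac34|A|$ agents are behind.\label{line:run}
  \ENDWHILE
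\ENDFOR
\STATE Append the remaining elements in any order.
\end{algorithmic}
\end{algorithm}

We call one execution of lines \ref{line:start}--\ref{line:run} a \emph{run}. The set $A$ is fixed during a run. Since $R_i(S)$ never increases, every agent that is behind during the run belongs to $A$.

\section{Analysis}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:bag} has approximation ratio at most
\[
8L\,\bigl(1+\log_{4/3}k\bigr)\bigl(1+\log_{3/2}\min\{n,W\}\bigr)+1
\;=\;O\bigl(\ln(1/\epsilon)\log(\min\{n,W\})\log k\bigr).
\]
\end{theorem}

\begin{proof}
Consider a step of a run in outer iteration $p$. At least $\frac34|A|$ agents of $A$ are behind, so the average payment in $A$ is at least $\frac34B_p=\frac12B_{p-1}$. No agent, inside or outside $A$, pays more than $B_{p-1}$, because outer iteration $p-1$ has ended (or, for $p=1$, because $B_0=W$). So in each step, every agent pays at most twice the average payment in $A$. By Lemma~\ref{lem:ng}, every agent pays at most $8L\cdot\opt$ during the whole run.

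Each run reduces the number of agents that are behind by more than a quarter. Hence an outer iteration has at most $1+\log_{4/3}k$ runs.

After at most $1+\log_{3/2}\min\{n,W\}$ outer iterations, every agent has uncovered weight less than $W/\min\{n,W\}$. If $W\le n$, nothing is left uncovered, since all weights are at least $1$. Otherwise, the remaining steps cost each agent at most $n\cdot W/n\le\opt$.
\end{proof}

\section{Tight Approximation for SRMA}\label{sec:tight}

It is shown in~\cite[Section~5]{CIMXZ} that, for some constant $c>0$, SRMA has no polynomial-time $c(\ln(1/\epsilon)+\log k)$-approximation unless $\mathrm P=\mathrm{NP}$. This section matches that bound with a different algorithm, which is given $\epsilon$ as part of its input.

Let $r=\lceil\ln(2k/\epsilon)\rceil$, and define smoothed costs and a potential by
\[
X_i(\pi)=\sum_{t\ge0}\sum_{f\in\mathcal F_i}w_f\bigl(1-f(\pi_t)\bigr)^{1/r},
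\qquad
\Phi(\pi)=\sum_{i=1}^k X_i(\pi)^r .
\]
Every non-zero value of $1-f$ lies in $[\epsilon,1]$, so
\begin{equation}\label{eq:smooth}
\epsilon^{1/r}\,\cost_i(\pi)\le X_i(\pi)\le\cost_i(\pi).
\end{equation}

\begin{algorithm}[ht]
\caption{Local Search for SRMA}\label{alg:ls}
\begin{algorithmic}[1]
\STATE Let $\pi$ be any permutation.
\FOR{$\lceil4nr\ln n\rceil$ rounds}
  \STATE Replace $\pi$ by a minimizer of $\Phi$ among $\pi$ and all permutations obtained from $\pi$ by moving one element to an earlier position.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tight}
Algorithm~\ref{alg:ls} has approximation ratio at most $33\lceil\ln(2k/\epsilon)\rceil$.
\end{theorem}

The analysis considers only $n$ of the moves. Put $d=3r$ and $M=4d\cdot\opt$. For $u\in[n]$, obtain $\pi^u$ from $\pi$ by moving $o_u$ to position $du+1$ if it stands later than that. Otherwise let $\pi^u=\pi$.

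\begin{lemma}\label{lem:moves}
For every permutation $\pi$ and every agent $i$,
\[
\sum_{u=1}^n\bigl(X_i(\pi^u)^r-X_i(\pi)^r\bigr)\le\tfrac14\bigl(M^r-X_i(\pi)^r\bigr).
\]
\end{lemma}

We derive the theorem from the lemma first.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Sum Lemma~\ref{lem:moves} over the agents and average over $u$. This shows that a round leading from $\pi$ to $\pi'$ satisfies
\begin{equation}\label{eq:rec}
\Phi(\pi')-kM^r\le\Bigl(1-\frac1{4n}\Bigr)\bigl(\Phi(\pi)-kM^r\bigr).
\end{equation}
Initially $X_i(\pi)\le nW\le nM$, so $\Phi(\pi)\le n^rkM^r$. After $\lceil4nr\ln n\rceil$ rounds we therefore have $\Phi(\pi)\le2kM^r$. By \eqref{eq:smooth}, every agent then has
\[
\cost_i(\pi)\le(2k/\epsilon)^{1/r}M\le\exp(1)\cdot12r\cdot\opt\le33r\cdot\opt.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moves}]
Sums over $f$ range over $\mathcal F_i$. Write $a_{f,t}=w_f(1-f(\pi_t))^{1/r}$ and $X=X_i(\pi)=\sum_{f,t}a_{f,t}$. Define the delay and the benefit of move $u$ as
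\[
D_u=\sum_f a_{f,du},\qquad
H_u=\sum_f\sum_{t\ge du}a_{f,t}\,g_f(o_u\mid\pi_t).
\]
We have $\pi^u_t=\pi_t$ for $t\le du$, and $\pi^u_{t+1}\supseteq\pi_t\cup\{o_u\}$ for $t\ge du$. Also, $1-f(S\cup\{e\})=(1-f(S))(1-g_f(e\mid S))$. Hence
\[
X_i(\pi^u)\le\sum_f\sum_{t\le du}a_{f,t}
+\sum_f\sum_{t\ge du}a_{f,t}\bigl(1-g_f(o_u\mid\pi_t)\bigr)^{1/r}.
\]
The index $t=du$ occurs in both sums. So the right side has the form $\sum_jb_jz_j^{1/r}$ with $b_j,z_j\ge0$, where $\sum_jb_j=X+D_u$ and $\sum_jb_jz_j=X+D_u-H_u$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
X_i(\pi^u)^r\le(X+D_u)^{r-1}(X+D_u-H_u)\le(X+D_u)^r-X^{r-1}H_u .
\end{equation}

We first sum the delays. Since $a_{f,t}$ is non-increasing in $t$, we have $d\,a_{f,du}\le\sum_{t=d(u-1)}^{du-1}a_{f,t}$, and so $\sum_uD_u\le X/d$. On $[0,\infty)$ the increasing function $x\mapsto(X+x)^r-X^r$ is convex and vanishes at $0$, so it is superadditive. Therefore
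\begin{equation}\label{eq:delay}
\sum_u\bigl((X+D_u)^r-X^r\bigr)\le\bigl((1+1/d)^r-1\bigr)X^r
\le\bigl(\exp(1/3)-1\bigr)X^r\le\tfrac12X^r .
\end{equation}

Next we sum the benefits. Note that $a_{f,t}\le w_f$, and that $a_{f,t}=0$ when $\pi_t$ covers $f$. By \eqref{eq:sub},
\begin{equation}\label{eq:benefit}
\sum_uH_u=\sum_{f,t}a_{f,t}\sum_{u\le t/d}g_f(o_u\mid\pi_t)
\ge\sum_f\sum_{t\ge dc_f^*}a_{f,t}
\ge X-d\sum_fw_fc_f^*\ge X-\tfrac14M .
\end{equation}
By \eqref{eq:holder}--\eqref{eq:benefit}, the sum in the lemma is at most $\frac14X^{r-1}M-\frac12X^r$. The lemma follows because $X^{r-1}M\le X^r+M^r$.
\end{proof}

Algorithm~\ref{alg:ls} evaluates $\Phi$ at most $O(n^3r\log n)$ times, and it does not need exact roots. An additive error of $1/(8n)$ per evaluation adds at most $1/(4n)$ to the right side of \eqref{eq:rec}. This adds at most $1$ to the final bound on $\Phi$, which affects only the constant in Theorem~\ref{thm:tight}.

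\section{Conclusion}

The guarantee of balanced adaptive greedy follows from the min-sum guarantee of normalized greedy, because during a run no agent pays more than twice the average of the group being served. Local search on smoothed costs improves the ratio to $O(\ln(1/\epsilon)+\log k)$, which is optimal up to a constant unless $\mathrm P=\mathrm{NP}$. We do not know whether a greedy rule that builds the ordering in one pass attains this ratio.

\begin{thebibliography}{9}

\bibitem{ACN}
H.~Al-Thani, Y.~Cui and V.~Nagarajan.
Minimum cost adaptive submodular cover.
arXiv:2208.08351.

\bibitem{AG}
Y.~Azar and I.~Gamzu.
Ranking with submodular valuations.
In \emph{SODA}, 2011. arXiv:1007.2503.

\bibitem{CIMXZ}
Q.~Chen, S.~Im, B.~Moseley, C.~Xu and R.~Zhang.
Min-max submodular ranking for multiple agents.
In \emph{AAAI}, 2023. arXiv:2212.07682.

\bibitem{GGKT}
D.~Golovin, A.~Gupta, A.~Kumar and K.~Tangwongsan.
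All-norms and all-$L_p$-norms approximation algorithms.
In \emph{FSTTCS}, pages 199--210, 2008.

\bibitem{HLW}
L.~Hellerstein, T.~Lidbetter and R.~T.~Witter.
A local search algorithm for the min-sum submodular cover problem.
In \emph{ISAAC}, 2022. arXiv:2209.03054.

\bibitem{INZ}
S.~Im, V.~Nagarajan and R.~van der Zwaan.
Minimum latency submodular cover.
\emph{ACM Transactions on Algorithms}, 13(1), 2016. arXiv:1110.2207.

\bibitem{KMSV}
S.~Khanna, R.~Motwani, M.~Sudan and U.~Vazirani.
On syntactic versus computational views of approximability.
\emph{SIAM Journal on Computing}, 28(1), 1998.

\bibitem{MBMW}
K.~Munagala, S.~Babu, R.~Motwani and J.~Widom.
The pipelined set cover problem.
In \emph{ICDT}, pages 83--98, 2005.

\end{thebibliography}
\end{document}
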